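\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diag}{\operatorname{diag}}
\begin{document}

\title{Short Proofs of LMI Conditions for Analysis and Design of
AI-Based Autonomous Vehicles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An autonomous vehicle with artificial intelligence (AI) based perception
can be modeled as a linear system whose measurements suffer from Markov
switching, noise, and bias. For this model, Yan, Zhang, Jiang, and Chen
showed that a solution of an eight-block linear matrix inequality (LMI),
with side constraints, yields a controller with a stochastic
$\gamma$-guaranteed cost. This paper gives a short, self-contained proof
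of that theorem, with the same gain and the same $\gamma$. First, the LMI
is evaluated at one vector built from the closed-loop signals. The outcome
is a one-step energy inequality, which is then averaged and summed. The
disturbances need only be square integrable, provided that the noise has
zero mean given the past and the current mode and bias, and that the mode
keeps its transition law given the signals observed so far. Furthermore,
the three other theorems of that work are reproved in a few lines each,
the two on stability under uniformly bounded second moments of the
disturbances. Finally, the energy inequality shows that the guaranteed
cost design conditions have no solution for the data of the original car
following example.
\end{abstract}

\section{Introduction}
\IEEEPARstart{P}{erception} modules based on artificial intelligence (AI)
sit inside the feedback loop of an autonomous vehicle, so their errors act
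on its motion. Perception error models (PEMs) describe these errors
statistically \cite{Piazzoni}. Yan, Zhang, Jiang, and Chen \cite{Yan} use
a PEM with Markov switching, Gaussian noise, and bounded bias, and they
establish four conditions in the form of linear matrix inequalities
(LMIs). Their development ends with a synthesis theorem
\cite[Theorem~4]{Yan}, which produces an output feedback gain with a
stochastic $\gamma$-guaranteed cost. We regard it as the main theorem.

The background of these conditions is classical. Storage functions and
dissipation inequalities are due to Willems \cite{Willems}. For Markov
jump systems, coupled Lyapunov inequalities are studied in \cite{Costa},
and a bounded real lemma is given in \cite{Seiler}. Reading an analysis
LMI as a quadratic form along trajectories is standard; see, for example,
\cite[Lemma~17]{Lutz}. The passage to synthesis is usually made by Schur
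complements and inversion of the Lyapunov matrix \cite{Boyd}. Equality
constraints of the type $CS=YC$, which make output feedback design convex,
go back to Crusius and Trofino \cite{Crusius}. A continuous-time
counterpart of the vehicle model is treated in \cite{Yan2}.

The only earlier proof of the main theorem known to us is the one in
\cite{Yan}, and it follows the usual route. It expands the drift of a
Lyapunov function into nine terms, converts the noise terms into traces
and back into quadratic forms, and applies Dynkin's formula to obtain an
analysis theorem. Repeated Schur complements, a congruence, and a matrix
comparison then connect the analysis LMI to the synthesis LMI. This paper
shows that the detour can be avoided. Its contributions are as follows:
\begin{itemize}
\item The main theorem (Theorem~\ref{thm:4}) is proved by a single
substitution into the synthesis LMI, followed by a telescoping sum. No
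analysis LMI is formed, no matrix inequality is transformed, and no
covariance is computed. The hypotheses on the signals
(Assumption~\ref{as:1}) cover the model of \cite{Yan}, with the
independence used there made explicit.
\item Theorems 1--3 of \cite{Yan} are reproved as well, under the same
numbers. In particular, mean-square boundedness, for disturbances with
uniformly bounded second moments, is obtained from one triangle
inequality.
\item The inequality produced by the substitution shows that the
conditions of the main theorem are infeasible for the numerical car
following data of \cite{Yan}.
\end{itemize}
The theorems themselves belong to \cite{Yan}, and the elementary tools
are standard. What is offered here is the shorter argument. No cited
result is used in any proof.

Section~\ref{sec:2} fixes the model. Section~\ref{sec:3} deals with
stability and Section~\ref{sec:4} with guaranteed costs. Car following is
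examined in Section~\ref{sec:5}, and Section~\ref{sec:6} concludes.

\textit{Notation:} $\|x\|$ is the Euclidean norm, and
$\|x\|_P^2=x^TPx$ for $P>0$. Inequalities between symmetric matrices refer
to definiteness. A list $(a,b,\dots)$ of vectors is stacked into a column.
The symbol $*$ marks a block determined by symmetry. Equation numbers
quoted from \cite{Yan} are those of its arXiv version.

\section{Modeling and Problem Description}\label{sec:2}
\subsection{PEM-Based Driving Model}
The tracking error $x$, the perceived output $y$, and the control $u$ obey
\begin{align}
x(k+1)&=Ax(k)+Bu(k),\nonumber\\
y(k)&=C_ix(k)+D_iw(k)+E_iv(k),\label{eq:sys}\\
u(k)&=K_iy(k),\qquad i=r(k).\nonumber
\end{align}
Here $x,y,w,v\in\mathbb{R}^n$ and $u\in\mathbb{R}^m$. The perception mode
$r(k)\in\mathcal{I}=\{1,\dots,N\}$ is a Markov chain with transition
probabilities $p_{ij}$, while $w$ is the noise and $v$ is the bias. The
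initial state $(x_0,r_0)$ is fixed. We write
\begin{equation*}
A_i^{cl}=A+BK_iC_i,\quad D_i^{cl}=BK_iD_i,\quad E_i^{cl}=BK_iE_i.
\end{equation*}
Let $\mathcal{F}_k$ be the $\sigma$-field generated by $r(s),v(s)$ for
$s\le k$ and by $w(s)$ for $s<k$. The following is assumed throughout.

\begin{assumption}\label{as:1}
For each $k$, the vectors $w(k)$ and $v(k)$ are square integrable, and
\begin{align}
\E[w(k)\mid\mathcal{F}_k]&=0,\label{eq:mean}\\
\Pr[r(k+1)=j\mid\mathcal{F}_k,w(k)]&=p_{r(k)j}.\label{eq:markov}
\end{align}
\end{assumption}

By induction, $x(k)$ is square integrable and $\mathcal{F}_k$-measurable.

\begin{remark}
In \cite{Yan}, $w$ is i.i.d.\ standard Gaussian and $v$ is bounded. The
proofs there also take $w$ independent of the chain and treat $v(k)$ as
known at time $k$. Assumption~\ref{as:1} then holds, and it also permits a
bias that reacts to the past. Remark~\ref{rem:need} shows that the main
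theorem is false if the bias may anticipate the current noise.
\end{remark}

\subsection{Problem Description}
Two properties from \cite{Yan} are of interest.

\begin{definition}
System \eqref{eq:sys} is uniformly ultimately bounded in mean square if,
for some $M_1>0$, we have $\E\|x(k)\|^2\le M_1$ for all large $k$.
\end{definition}

\begin{definition}
Fix $Q,R>0$ and $\gamma>0$. System \eqref{eq:sys} has a stochastic
$\gamma$-guaranteed cost if
\begin{align}
&\sum_{k=0}^{T}\E\big[\|x(k)\|_Q^2+\|u(k)\|_R^2\big]\nonumber\\
&\qquad\le\gamma^2\sum_{k=0}^{T}\E\big[\|w(k)\|^2+\|v(k)\|^2\big]+M_2
\label{eq:cost}
\end{align}
for all $T\ge0$, where $M_2$ may depend on $(x_0,r_0)$ but not on $T$ or
on the disturbances.
\end{definition}

Given matrices $P_i>0$, set
\begin{equation*}
\bar P_i=\sum_{j\in\mathcal{I}}p_{ij}P_j,\qquad
V_k=\E\|x(k)\|^2_{P_{r(k)}}.
\end{equation*}
Since $x(k+1)$ is determined by $\mathcal{F}_k$ and $w(k)$, conditioning
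on these and using \eqref{eq:markov} gives
\begin{equation}
V_{k+1}=\E\|x(k+1)\|^2_{\bar P_{r(k)}}.\label{eq:next}
\end{equation}

\section{Stochastic Stabilizing Control}\label{sec:3}
This section treats stability, first for given gains and then for gains
to be designed. Of its contents, only Lemma~\ref{lem:1} is needed for the
main theorem.

\subsection{Closed-Loop Stability Analysis}
\begin{theorem}\label{thm:1}
Let $\sigma^2=\sup_k\E[\|w(k)\|^2+\|v(k)\|^2]$ be finite. If there are
$P_i>0$ with
\begin{equation}
(A_i^{cl})^T\bar P_iA_i^{cl}-P_i<0,\qquad i\in\mathcal{I},\label{eq:lyap}
\end{equation}
then \eqref{eq:sys} is uniformly ultimately bounded in mean square.
\end{theorem}

\begin{proof}
As $\mathcal{I}$ is finite, there are $\rho\in(0,1)$ and $b>0$ such that,
for all $i,x,w,v$,
\begin{align*}
\|A_i^{cl}x\|_{\bar P_i}&\le\rho\|x\|_{P_i},\\
\|D_i^{cl}w+E_i^{cl}v\|_{\bar P_i}^2&\le b^2(\|w\|^2+\|v\|^2).
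\end{align*}
Apply the triangle inequality for the norm
$\xi\mapsto(\E\|\xi\|^2_{\bar P_{r(k)}})^{1/2}$ to
$x(k+1)=A_i^{cl}x(k)+[D_i^{cl}w(k)+E_i^{cl}v(k)]$. By \eqref{eq:next},
$\sqrt{V_{k+1}}\le\rho\sqrt{V_k}+b\sigma$, and hence
\begin{equation*}
\sqrt{V_k}\le\rho^k\sqrt{V_0}+\frac{b\sigma}{1-\rho}.
\end{equation*}
Finally, $\E\|x(k)\|^2\le V_k/c$ for any $c>0$ with $P_i\ge cI$ for
all~$i$.
\end{proof}

\begin{remark}
This argument replaces the drift expansion, Young's inequality, and
Lemma~1 of \cite{Yan}. The ultimate bound $b^2\sigma^2/[c(1-\rho)^2]$ does
not depend on the initial state, and \eqref{eq:mean} is not used.
\end{remark}

\subsection{Stochastic Stabilizing Control Synthesis}
Both synthesis results rest on the next identity. It is the familiar
computation behind the easy direction of the Schur complement criterion.

\begin{lemma}\label{lem:1}
Let $G,H>0$. For any vector $a$, the vector $z=(a,H^{-1}Fa)$ satisfies
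\begin{equation*}
z^T\begin{bmatrix}-G&F^T\\F&-H\end{bmatrix}z
=\|Fa\|^2_{H^{-1}}-\|a\|_G^2.
\end{equation*}
\end{lemma}

\begin{proof}
The left side is $-\|a\|_G^2+2\|Fa\|^2_{H^{-1}}-\|Fa\|^2_{H^{-1}}$.
\end{proof}

Given matrices $S_i>0$, define
\begin{equation*}
M_i=[\sqrt{p_{i1}}I,\dots,\sqrt{p_{iN}}I]^T,\quad
\Lambda=\diag(S_1,\dots,S_N).
\end{equation*}
With $P_i=S_i^{-1}$, these definitions say that
\begin{equation}
\|M_i\xi\|^2_{\Lambda^{-1}}=\|\xi\|^2_{\bar P_i},
\qquad\xi\in\mathbb{R}^n.\label{eq:M}
\end{equation}

\begin{theorem}\label{thm:2}
Let $\sigma$ be finite. Suppose that $S_i,Y_i>0$ and $W_i$ satisfy
$C_iS_i=Y_iC_i$ and
\begin{equation*}
\begin{bmatrix}-S_i&[M_i(AS_i+BW_iC_i)]^T\\ *&-\Lambda\end{bmatrix}<0
\end{equation*}
for all $i\in\mathcal{I}$. Then the gains $K_i=W_iY_i^{-1}$ make
\eqref{eq:sys} uniformly ultimately bounded in mean square.
\end{theorem}

\begin{proof}
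Put $P_i=S_i^{-1}$. Since $W_iC_i=K_iC_iS_i$, we have
$(AS_i+BW_iC_i)P_i=A_i^{cl}$. Lemma~\ref{lem:1} with $a=P_ix\ne0$ and
\eqref{eq:M} give $\|A_i^{cl}x\|^2_{\bar P_i}<\|x\|^2_{P_i}$. This is
\eqref{eq:lyap}, so Theorem~\ref{thm:1} applies.
\end{proof}

\section{Stochastic Guaranteed Cost Control}\label{sec:4}
This section shows that the analysis LMI and the synthesis LMI each give
the same one-step energy inequality directly.

\subsection{Stochastic Guaranteed Cost}
For a mode $i$ and vectors $x,v,w$, separate the noise from the rest of
the control and of the next state:
\begin{equation}
\begin{aligned}
\bar u&=K_i(C_ix+E_iv),&\qquad\tilde u&=K_iD_iw,\\
\bar x&=Ax+B\bar u,&\tilde x&=B\tilde u.
\end{aligned}\label{eq:split}
\end{equation}

\begin{lemma}\label{lem:2}
Let $P_i>0$. If, for all $i,x,v,w$,
\begin{align}
&\|\tilde u\|_R^2+\|\bar u\|_R^2+\|\tilde x\|^2_{\bar P_i}
+\|\bar x\|^2_{\bar P_i}+\|x\|_Q^2\nonumber\\
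&\qquad\le\|x\|^2_{P_i}+\gamma^2(\|v\|^2+\|w\|^2),\label{eq:energy}
\end{align}
then \eqref{eq:cost} holds with $M_2=x_0^TP_{r_0}x_0$.
\end{lemma}

\begin{proof}
Insert the signals at time $k$, so that $u(k)=\bar u+\tilde u$ and
$x(k+1)=\bar x+\tilde x$. Each of the cross terms $\bar u^TR\tilde u$ and
$\bar x^T\bar P_i\tilde x$ has the form $g^Tw(k)$, with $g$ square
integrable and $\mathcal{F}_k$-measurable. By \eqref{eq:mean}, both have
mean zero. Thus, by \eqref{eq:next}, the expectation of \eqref{eq:energy}
is
\begin{align*}
&\E\big[\|x(k)\|_Q^2+\|u(k)\|_R^2\big]+V_{k+1}\\
&\qquad\le V_k+\gamma^2\E\big[\|v(k)\|^2+\|w(k)\|^2\big].
\end{align*}
Sum over $k=0,\dots,T$ and discard $V_{T+1}\ge0$.
\end{proof}

\begin{theorem}\label{thm:3}
System \eqref{eq:sys} has a stochastic $\gamma$-guaranteed cost if there
are $P_i>0$ such that, for all $i\in\mathcal{I}$,
\begin{equation*}
\Pi=\begin{bmatrix}\Pi_{11}&\Pi_{12}&0\\ *&\Pi_{22}&0\\
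*&*&\Pi_{33}\end{bmatrix}<0,
\end{equation*}
where
\begin{align*}
\Pi_{11}&=(A_i^{cl})^T\bar P_iA_i^{cl}+(K_iC_i)^TRK_iC_i+Q-P_i,\\
\Pi_{12}&=(A_i^{cl})^T\bar P_iE_i^{cl}+(K_iC_i)^TRK_iE_i,\\
\Pi_{22}&=(E_i^{cl})^T\bar P_iE_i^{cl}+(K_iE_i)^TRK_iE_i-\gamma^2I,\\
\Pi_{33}&=(D_i^{cl})^T\bar P_iD_i^{cl}+(K_iD_i)^TRK_iD_i-\gamma^2I.
\end{align*}
\end{theorem}

\begin{proof}
The quadratic form of $\Pi$ at $(x,v,w)$ is the left side of
\eqref{eq:energy} minus the right side. Apply Lemma~\ref{lem:2}.
\end{proof}

\begin{remark}
In \cite[eq.~(45)]{Yan}, the trace of a positive semidefinite matrix is
equated with its quadratic form at a unit vector. This fails when the
rank exceeds one. The step can be repaired by taking the trace of
$\Pi_{33}$, but Lemma~\ref{lem:2} makes it unnecessary.
\end{remark}

\subsection{Guaranteed Cost Control Synthesis}
We now come to the main theorem. Its LMI \cite[eq.~(48)]{Yan} has eight
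block rows. Grouping the first three and the last five, without changing
any entry, we write it as
\begin{equation}
\begin{bmatrix}-G_i&F_i^T\\F_i&-H\end{bmatrix}<0,\label{eq:LMI}
\end{equation}
where
\begin{align*}
G_i&=\diag(S_i,\ \gamma^2\lambda^2I,\ \gamma^2\lambda^2I),\\
H&=\diag(R^{-1},\ R^{-1},\ \Lambda,\ \Lambda,\ Q^{-1}),\\
F_i&=\begin{bmatrix}
0&0&W_iD_i\\
W_iC_i&W_iE_i&0\\
0&0&M_iBW_iD_i\\
M_i(AS_i+BW_iC_i)&M_iBW_iE_i&0\\
S_i&0&0
\end{bmatrix}.
\end{align*}
The side constraints \cite[eq.~(49)]{Yan} are
\begin{equation}
S_i>\lambda I,\qquad XS_i=Y_iX\ \text{ for }X\in\{C_i,D_i,E_i\}.
\label{eq:side}
\end{equation}

\begin{theorem}\label{thm:4}
Let $\gamma>0$. Suppose that $S_i,Y_i>0$, $W_i$, and $\lambda>0$ satisfy
\eqref{eq:LMI} and \eqref{eq:side} for all $i\in\mathcal{I}$. Then, under
Assumption~\ref{as:1}, the gains $K_i=W_iY_i^{-1}$ give \eqref{eq:sys} a
stochastic $\gamma$-guaranteed cost, with $M_2=x_0^TS_{r_0}^{-1}x_0$.
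\end{theorem}

\begin{proof}
Put $P_i=S_i^{-1}$. By \eqref{eq:side}, $W_iXP_i=K_iY_iXP_i=K_iX$ for
$X\in\{C_i,D_i,E_i\}$. Reading $F_i$ row by row, we find that
\begin{equation*}
a=(P_ix,P_iv,P_iw)\ \Longrightarrow\
F_ia=(\tilde u,\bar u,M_i\tilde x,M_i\bar x,x).
\end{equation*}
By \eqref{eq:M}, $\|F_ia\|^2_{H^{-1}}$ is therefore exactly the left side
of \eqref{eq:energy}. By \eqref{eq:LMI} and Lemma~\ref{lem:1}, it is at
most
\begin{equation*}
\|a\|^2_{G_i}=\|x\|^2_{P_i}
+\gamma^2\big(\|\lambda P_iv\|^2+\|\lambda P_iw\|^2\big).
\end{equation*}
Since $0<\lambda P_i<I$, this is at most the right side of
\eqref{eq:energy}. Lemma~\ref{lem:2} gives the result.
\end{proof}

\begin{remark}
Apart from the two lemmas, the proof uses only \eqref{eq:next} and
\eqref{eq:M}; it is independent of Theorems~\ref{thm:1}--\ref{thm:3}. It
also explains the shape of the LMI: the five block rows of $F_i$ are the
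five terms on the left of \eqref{eq:energy}. The proof remains valid when
the inequalities in \eqref{eq:LMI} and \eqref{eq:side} are nonstrict and
$Y_i$ is merely invertible. Setting $v=w=0$ in \eqref{eq:energy} gives
\eqref{eq:lyap}, because $Q>0$. So the same gains are stabilizing in the
sense of Theorem~\ref{thm:1} whenever $\sigma$ is finite.
\end{remark}

\begin{remark}\label{rem:need}
Condition \eqref{eq:mean} cannot simply be dropped. Take $n=m=N=1$,
$A=B=C_1=0$, and $D_1=E_1=Q=R=1$. Let $S_1=Y_1=W_1=1/2$, $\lambda=0.45$,
and $\gamma=1.2$. Then \eqref{eq:side} holds, and \eqref{eq:LMI} splits
into negative definite blocks of size at most two. Here $K_1=1$. For
standard Gaussian $w(k)$ and the bounded bias
$v(k)=\operatorname{sign}w(k)$,
\begin{equation*}
\E[u(k)^2]=2+2\sqrt{2/\pi}>2.88=\gamma^2\E[w(k)^2+v(k)^2].
\end{equation*}
Hence \eqref{eq:cost} fails for large $T$, whatever $M_2$ is. In
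particular, Theorem~\ref{thm:4} is not an instance of a bounded real lemma
in which the pair $(v,w)$ is an arbitrary disturbance.
\end{remark}

\section{Car Following Control}\label{sec:5}
Inequality \eqref{eq:energy} also gives a quick test of the design
conditions. The car following experiment of \cite{Yan} has sampling
interval $h=0.01$ and, in both modes,
\begin{gather*}
A=\begin{bmatrix}1&h\\0&1\end{bmatrix},\qquad
B=\begin{bmatrix}0\\h\end{bmatrix},\\
D_i=\diag(0.01,0.05),\qquad E_i=0.01I.
\end{gather*}
Suppose that these data admit a solution of \eqref{eq:LMI} and
\eqref{eq:side}. The constraint on $E_i$ forces $Y_i=S_i$. The constraint
on $D_i$, whose diagonal entries differ, then forces $S_i$ to be diagonal,
and so $P_i=S_i^{-1}$ is diagonal too. Choose a mode $i$ that minimizes
$(P_i)_{11}$, and take $x=(1,0)$ and $v=w=0$. The first entry of $\bar x$
is $1$, whence
\begin{equation*}
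\|\bar x\|^2_{\bar P_i}\ge\sum_{j\in\mathcal{I}}p_{ij}(P_j)_{11}
\ge(P_i)_{11}=\|x\|^2_{P_i}.
\end{equation*}
As $\|x\|_Q^2>0$, this contradicts \eqref{eq:energy}. The conditions of
Theorem~\ref{thm:4} are thus infeasible for these data, for every $\gamma$
and $\lambda$.

\begin{remark}
This does not affect the truth of Theorem~\ref{thm:4}, nor does it show
that the gains reported in \cite{Yan} perform poorly. It means that
Theorem~\ref{thm:4} cannot certify them. They can still be tested with
Theorem~\ref{thm:3}, which has no equality constraints.
\end{remark}

\section{Conclusion}\label{sec:6}
Under Assumption~\ref{as:1}, the guaranteed cost synthesis theorem of
\cite{Yan} follows from evaluating its LMI at one vector and summing the
resulting energy inequality. That inequality also yields the guaranteed
cost test and exposes an obstruction in the car following example. For
disturbances with uniformly bounded second moments, the two stability
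theorems follow from the triangle inequality and the same substitution.

\end{document}
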